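# On the Cost of Refining Causal Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Kaba and Ravanbakhsh (2025) describe what counterfactual pairs reveal about a latent causal model by a partition of its variables, generated by the non-descendant sets of the intervention targets. Later work recovers every variable from far fewer targets, but requires mechanisms that are invertible in their noise. We ask how far the partition can be refined for $n$ real-valued latents with *arbitrary* noise. With unlimited data, it can be refined completely. Under regularity conditions, $\log_2 n+\frac12\log_2\log_2 n+O(1)$ unlabelled targets identify all variables and the graph, and we determine the exact minimum. With finite data, it cannot be refined at all in the worst case. For every graph we construct models in which mixing two variables is easy to detect if they lie in different blocks, and arbitrarily hard to detect if they share a block. Even at a fixed smoothness scale, $m$ targets can require $2^{\Omega(n/m)}$ pairs.

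## 1 INTRODUCTION

Causal representation learning seeks latent variables, and their causal graph, from observations in which they are mixed. One source of information is a *counterfactual pair*: the same system observed before and after an intervention. Von Kügelgen et al. (2021) used such pairs to isolate an unchanged block of variables. Brehmer et al. (2022) identified the whole model from interventions on each individual node.

Li et al. (2025) allow arbitrary sets of nodes as targets. They group two nodes together when every target has both or neither among its descendants, and propose the resulting quotient as the identifiable abstraction. If the graph has a directed path through all $n$ nodes, this criterion needs $n-1$ targets to separate them.

The closest later result is due to Cao et al. (2026). They show that $\lceil\log_2(n+1)\rceil$ labelled targets are necessary and sufficient, given independent replacement values and a faithfulness condition on causal responses. Lee et al. (2026) obtain a logarithmic bound for linear models. Like Brehmer et al., Cao et al. assume that each mechanism is invertible in its noise. The noise of an untargeted node is then a function of the observation, and it takes the same value on both members of a pair.

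Li et al. make no such assumption. Invertibility fails, for example, when a causal effect varies between units in a way that their observed states do not reveal. The non-descendants may then be all that a pair has in common, so it is unclear whether their partition can be improved. We give two answers.

1. **At the population level, it can be improved exponentially** (Theorem 3.1). Logarithmically many targets identify every variable and the graph, whatever the noise. For analytic models and balanced designs, no labels are needed.
2. **For finite samples, it is a barrier** (Theorems 3.2 and 3.3). For every graph and design, it is exactly the boundary between easy and arbitrarily hard instances of an explicit testing problem. With $N$ pairs and a fixed smoothness scale, $\Omega(n/\log N)$ targets are necessary.

The lower bounds hold even when the latent causal model is known and only two mixing functions are candidates. Unlike the failures of uniform consistency in Robins et al. (2003), they do not come from approaching an unfaithful distribution. All unpaired distributions stay fixed.

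Section 2 sets up the problem, Section 3 states and explains the results, and Section 4 discusses their scope. Complete proofs are in the appendix.

## 2 PROBLEM FORMULATION

### 2.1 DATA GENERATING PROCESS

Let $\mathcal G$ be a directed acyclic graph on $[n]=\{1,\dots,n\}$, with $n\ge2$. A structural causal model (SCM) generates real variables
$$z_j=f_j(z_{\mathrm{pa}(j)},\varepsilon_j),$$
where the $\varepsilon_j$ are independent and take values in arbitrary probability spaces.

A *design* is a family $\mathcal I$ of targets $S\subseteq[n]$ with probabilities $w_S>0$. Given $S$, we draw $\tilde z_S$ from a joint density $q_S$, independently of $\varepsilon$. For $j\notin S$ we set $\tilde z_j=f_j(\tilde z_{\mathrm{pa}(j)},\varepsilon_j)$. We observe $(x,\tilde x)=(g(z),g(\tilde z))$.

Let $K_S$ be the law of this pair, with marginals $P$ and $P_S$. *Labelled* data reveal each $K_S$. *Unlabelled* data, as in Li et al., reveal only $K=\sum_Sw_SK_S$.

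A *model* is an SCM, a design with its densities $q_S$, and a mixing function, subject to the following assumptions.

1. *Continuity.* Each $f_j$ is measurable, and is continuous in the parents for every noise value.
2. *Positivity.* The conditional distribution function $F_j(z_j\mid z_{\mathrm{pa}(j)})$ is $C^1$, with positive density $p_j$. Each $q_S$ is positive and continuous.
3. *Mixing.* The map $g$ is a $C^1$ diffeomorphism of $\mathbb R^n$.
4. *Faithfulness.* The law of $z$ is faithful to $\mathcal G$.

A model is *analytic* if $g$ and the $F_j$ are real analytic. This imposes no invertibility and no bound on the dimension of the noise. We call $(\mathcal G,(p_j),(q_S))$ the *network*. It determines the unpaired latent laws, but not their coupling.

### 2.2 IDENTIFIABILITY AND DISTINGUISHABILITY

**Definition 2.1.** Two models are *isomorphic* if, after renaming nodes, their graphs agree and $g'^{-1}\circ g$ acts separately on each coordinate.

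This compares the variables pointwise, as in Brehmer et al. It implies the distributional notion used by Li et al.

**Definition 2.2.** We say that $N$ pairs *distinguish* two models if some test based on $N$ pairs has error probability at most $1/4$ under each.

If $\mathrm{TV}(K_S,K'_S)\le\delta$ for all $S\in\mathcal I$, coupling the samples one at a time shows that
$$N\ge 1/(2\delta)\tag{1}$$
is necessary. This holds even if the tester chooses each target from $\mathcal I$ adaptively.

## 3 IDENTIFIABILITY RESULTS AND LOWER BOUNDS

### 3.1 PRELIMINARIES

**Blocks.** Let $\mathrm{de}(S)$ consist of $S$ and its descendants, and let $\mathrm{nd}(S)$ be its complement. Two nodes lie in the same *block* if no set $\mathrm{nd}(S)$ with $S\in\mathcal I$ contains exactly one of them. The blocks form the partition $\mathcal P(\sigma(\mathbf{nd}(\mathcal I)))$ of Li et al.

**Separating designs.** A design is *completely separating* if, for every ordered pair $i\ne j$, some target contains $j$ but not $i$. It is *balanced* if every node is targeted with the same probability. By Sperner's theorem, the smallest completely separating family has
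$$m^*(n)=\min\Big\{m:\tbinom m{\lfloor m/2\rfloor}\ge n\Big\}=\log_2n+\tfrac12\log_2\log_2n+O(1)$$
members (Spencer, 1970; see Hyttinen et al., 2013, for uses in causal discovery). A balanced design attains this size. Give the nodes distinct $\lfloor m/2\rfloor$-subsets of $[m]$, draw $e\in[m]$ uniformly, and target the nodes whose subsets contain $e$.

**Scrambled SCMs.** Let $\gamma$ and $\Phi$ be the standard normal density and distribution function. Given a network and $L>0$, let $\varepsilon_j=(\xi_{j,\alpha})_\alpha$ be independent standard normals indexed by multi-indices, and put
$$\Gamma_j(a)=e^{-L^2|a|^2}\sum_\alpha \xi_{j,\alpha}\frac{(\sqrt2La)^\alpha}{\sqrt{\alpha!}},\qquad a\in\mathbb R^{\mathrm{pa}(j)}.$$
This is a Gaussian field with covariance $e^{-L^2|a-b|^2}$. Its paths are analytic outside a null set, which we discard. The *$L$-scrambled SCM* is
$$z_j=F_j^{-1}\big(\Phi(\Gamma_j(z_{\mathrm{pa}(j)}))\mid z_{\mathrm{pa}(j)}\big).$$
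It realizes the given network for every $L$.

**Clique depth.** For $j\in\mathrm{de}(S)\setminus S$, let $\kappa_S(j)\ge1$ be the size of the largest set of pairwise adjacent nodes in $\mathrm{pa}(j)\cap\mathrm{de}(S)$.

### 3.2 MAIN RESULTS

#### 3.2.1 REFINEMENT WITH UNLIMITED DATA

**Theorem 3.1.**

(a) *Two analytic models with balanced, completely separating designs and $K=K'$ are isomorphic. The isomorphism also matches their targets and target probabilities.*

(b) *Two models with the same completely separating family $\mathcal I$, and with $K_S=K'_S$ for all $S\in\mathcal I$, are isomorphic.*

(c) *If $\mathcal I$ is not completely separating, there are two non-isomorphic linear Gaussian models with $K_S=K'_S$ for all $S\in\mathcal I$.*

*In both the unlabelled setting (a) and the labelled setting (b), the least number of targets that identifies every model is therefore $m^*(n)$.*

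#### 3.2.2 REFINEMENT WITH FINITE DATA

The next result applies to any network with suitably bounded densities, faithful or not. It says that a symmetry of the unpaired laws that acts inside one block is almost a symmetry of the paired laws.

**Theorem 3.2.** *Take a network satisfying Assumption 2 with all $p_j\le1$. Let $L\ge2^{11}$ and $\lambda=(128/L)^{1/4}$. Consider the $L$-scrambled SCM with $g=\mathrm{id}$. Let $W$ be a subset of one block. Let $T$ be a diffeomorphism of the coordinates $z_W$, extended by the identity, that preserves $P$ and every $P_S$. Then for $S\in\mathcal I$,*
$$\mathrm{TV}\big(K_S,(T\times T)_*K_S\big)\le\begin{cases}0,&W\subseteq\mathrm{nd}(S),\\[2pt] 4\sum_{j\in\mathrm{de}(W)\setminus S}\lambda^{\kappa_S(j)},&W\subseteq\mathrm{de}(S).\end{cases}$$

**Theorem 3.3.** *For every $\mathcal G$ there are a smooth faithful network and smooth diffeomorphisms $T_{ij}$, $i<j$, with the following properties. Each $T_{ij}$ preserves $P$ and every $P_S$. It rotates $(z_i,z_j)$ by $45^\circ$ on an event of probability at least $0.999$ under each of these laws.*

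*Fix any design and any $L\ge2^{11}$. Consider distinguishing $g=\mathrm{id}$ from $g=T_{ij}$ for the $L$-scrambled SCM.*

(a) *If $i,j$ lie in different blocks, then $\lceil2/\min_Sw_S\rceil$ unlabelled pairs suffice.*

(b) *If $i,j$ lie in the same block, then at least $(L/128)^{1/4}/(8n)$ pairs are needed, even with labels.*

(c) *If $\mathcal G$ is complete and there are $m$ targets, then for some $i,j$ the number of pairs needed, even with labels, is at least*
$$\frac1{16}\Big(\frac L{128}\Big)^{k/4},\qquad k=\Big\lfloor\frac{n-2}m\Big\rfloor-1.$$

For the constant $L=2^{11}$, part (c) gives
$$N\ge2^{\lfloor(n-2)/m\rfloor-5},\qquad\text{hence}\qquad m\ge\frac{n-2}{\log_2N+6}.$$
For $L=n$, a polynomial number of pairs requires $m=\Omega(n)$. The $n-1$ targets required by the criterion of Li et al. can then be reduced by at most a constant factor.

**Example 3.1.** On the complete graph with $1000$ nodes, the blocks become singletons only with $999$ or more targets. Theorem 3.1 identifies the model with $13$. Yet for $L=2^{11}$, every design with $13$ targets leaves two mixing functions that take at least $2^{71}$ pairs to distinguish.

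Li et al. require the noise to have the same dimension as the variable. This restriction does not remove the barrier.

**Corollary 3.4.** *Let $i,j$ lie in the same block. There is no $N$ for which one test based on $N$ pairs distinguishes $g=\mathrm{id}$ from $g=T_{ij}$ for all faithful SCMs on $\mathcal G$ with smooth mechanisms and real, absolutely continuous noise.*

### 3.3 PROOF OUTLINES

**Undoing part of an intervention.** Setting a variable to the value it would have taken anyway has no effect. This is the composition property of counterfactuals (Galles and Pearl, 1998). Once a set $A$ of upstream coordinates is known, we can therefore select pairs on which these coordinates nearly agree. In the limit, the target $S$ behaves like $S\setminus A$, which can have more non-descendants. Iterating recovers all residuals $F_j(z_j\mid z_{\mathrm{pa}(j)})$, even though they need not be preserved within a pair.

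**Matching unlabelled components.** The next residual of one model changes with total mass equal to its targeting probability. In the other model, it changes whenever one particular node is targeted. Balance forces equality in this comparison, which matches the two nodes. We then use the rigidity of scalar measure-preserving maps, as Brehmer et al. do. The passage from residuals to variables works backwards through the causal order, in the spirit of the sink removal of Cao et al.

**Loss of memory.** In a scrambled SCM, a node's two values are nearly conditionally independent unless its parents nearly coincide. Each step through a clique amplifies a discrepancy, much as layers do in a chaotic random network (Poole et al., 2016). The coincidences needed to undo an intervention become exponentially rare. Away from them, the pair carries little information about a deep node beyond the unpaired laws.

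### 3.4 DISCUSSION

The counterfactual coupling is responsible for the lower bound. With invertible mechanisms for the same network, one labelled pair from any target containing exactly one of $i,j$ solves the testing problem (Remark B.1). The lower bound also persists for linear Gaussian networks mixed by a rotation, which are analytic and hence covered by Theorem 3.1(a) (Remark B.2).

We do not use Theorem 3.1 of Li et al., which needs a further hypothesis as stated. Take $n=2$ and $\mathcal I=\{\{1\}\}$ in the proof of our Theorem 3.1(c). The edgeless model has two blocks and an edgeless quotient. It has the same pair law as a faithful model with graph $1\to2$, and that graph has no surjective homomorphism onto the quotient. Theorem 3.3 shows that their partition nevertheless has an exact statistical meaning.

## 4 DOWNSTREAM APPLICATIONS AND LIMITATIONS

For experimental design, identifiability alone does not justify compressing many interventions into a few large ones. Unless further structure such as invertible noise is available, variables that are to be told apart should be placed in different blocks.

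Theorem 3.1 concerns scalar variables with positive densities, and it does not identify the noise. Part (a) assumes analyticity and balance for both models, and we do not know whether either can be dropped. Part (c) uses dependent replacement values, which Li et al. allow and Cao et al. exclude. It therefore does not contradict the slightly smaller count of Cao et al.

The sample bounds are worst-case statements, and the exponential bound uses large cliques. We prove no general finite-sample upper bound and do not claim that the exponent $n/m$ is optimal.

## 5 CONCLUSION

Invertible noise is not needed to identify a latent causal model from logarithmically many interventions. Without it, however, the information that goes beyond the non-descendant partition can be confined to exponentially rare pairs. That partition can be refined completely at the population level, while no refinement of it can be learned uniformly from finite samples.

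# APPENDIX

## A AUXILIARY LEMMAS

For $x=g(z)$, define the *residuals* $u_j(x)=F_j(z_j\mid z_{\mathrm{pa}(j)})$. The map $u$ is a $C^1$ diffeomorphism onto $(0,1)^n$, and it sends $P$ to the uniform law (Rosenblatt, 1952). For an analytic model, $u$ and its inverse are analytic.

For $B\subseteq[n]$ and $v\in(0,1)^B$, define $x^B(v,\varepsilon)$ by running the model with noise $\varepsilon$, except that at each $j\in B$ we choose $z_j$ to have residual $v_j$. This is continuous in $v$. Let $\sigma_B$ be the law of $(x^\emptyset(\varepsilon),x^B(v,\varepsilon))$, where $v$ is uniform and independent of $\varepsilon$. Call a bounded measurable function $y$ *$B$-invariant* if $y(\tilde x)=y(x)$ almost surely under $\sigma_B$.

**Lemma A.1.**

(i) *Both marginals of $\sigma_B$ equal $P$. For $S\in\mathcal I$ we have $K_S=r_S(\tilde x)\sigma_S$ and $P_S=r_SP$, where*
$$r_S(g(z))=q_S(z_S)\Big/\prod_{j\in S}p_j(z_j\mid z_{\mathrm{pa}(j)})$$
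*is positive and continuous.*

(ii) *Under $P_S$, the vector $z_S$ has density $q_S$ and is independent of $u_{S^c}$.*

(iii) *For fixed $y$, the sets $B$ for which $y$ is $B$-invariant are closed under subsets and unions.*

*Proof.* Under $\sigma_B$, each node of $B$ is drawn afresh from its conditional density. Hence $\sigma_B$ is also the law obtained by redrawing $\varepsilon_B$ independently, and its marginals are $P$.

Given $\varepsilon$, the point $\tilde z$ is the same function of $\tilde z_S$ under $\sigma_S$ and under $K_S$. The density of $\tilde z_S$ is $\prod_{j\in S}p_j(\tilde z_j\mid\tilde z_{\mathrm{pa}(j)})$ in the first case and $q_S$ in the second. This proves (i).

Given the replacement values, the other nodes are drawn successively from their conditional laws. Their residuals are therefore independent uniforms, which proves (ii).

By the redrawing description, $y$ is $B$-invariant exactly when $y(x^\emptyset(\varepsilon))$ is almost surely unchanged by averaging over $\varepsilon_B$. The noise has a product law, so this holds exactly when it is unchanged by averaging over each $\varepsilon_j$, $j\in B$. This proves (iii). ∎

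**Lemma A.2 (Undoing an intervention).** *Let $k\in B$ and suppose that $u_k$ is $(B\setminus\{k\})$-invariant. For every continuous, compactly supported $\varphi$,*
$$\lim_{\delta\to0}\frac1{2\delta}\int\varphi(x,\tilde x)\,\mathbf 1\{|u_k(\tilde x)-u_k(x)|<\delta\}\,d\sigma_B=\int\varphi\,d\sigma_{B\setminus\{k\}}.$$

*Proof.* Fix $\varepsilon$ and $v_{B\setminus\{k\}}$, and integrate over $v_k=u_k(\tilde x)$. The normalized integral is bounded by $\sup|\varphi|$. By continuity, it tends to the value of $\varphi(x,x^B(v,\varepsilon))$ at $v_k=u_k(x)$.

By invariance, $x^{B\setminus\{k\}}$ almost surely has $k$-th residual $u_k(x)$. It therefore solves the recursion defining $x^B$ at this value of $v_k$, so the two points are equal. Dominated convergence finishes the proof. ∎

A homeomorphism between products of open intervals is *increasing triangular*, for a given order of the coordinates, if its $j$-th component depends only on the first $j$ arguments and is an increasing bijection in the $j$-th. The next two facts are standard.

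**Lemma A.3.** *For a fixed order and two laws with positive densities, at most one increasing triangular map sends the first law to the second.*

*Proof.* It suffices to show that such a map is the identity if it preserves one such law. Suppose its first $j-1$ components are the identity. For almost every value of these coordinates, the $j$-th component is increasing and preserves a conditional law with a strictly increasing distribution function. It is therefore the identity, and continuity extends this to every value. ∎

**Lemma A.4.** *Suppose densities that are Markov to $\mathcal G$ converge in $L^1$ to a faithful density. Then they are eventually faithful.*

*Proof.* Otherwise, one conditional independence not implied by $\mathcal G$ holds along a subsequence. Write it as $p_{ABC}\,p_C=p_{AC}\,p_{BC}$. Along a further subsequence all four marginals converge almost everywhere, so it holds in the limit. This is a contradiction. ∎

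## B PROOFS

### B.1 PROOF OF THEOREM 3.1

We first prove (a). Write $\theta,\theta'$ for the two models, and $\tau,\tau'$ for their probabilities of targeting a given node. Number the nodes of $\theta$ in a topological order. We may rename the nodes of $\theta'$, and we may replace any $z'_j$ by $-z'_j$, which replaces $u'_j$ by $1-u'_j$.

We show by induction on $k=1,\dots,n+1$ that the following can be arranged, where $A=[k-1]$.

- **(H1)** For $i\in A$ we have $u'_i=u_i$, and this function is $A^c$-invariant in $\theta'$.
- **(H2)** For every $D\subseteq A$,
$$\sum_{S\in\mathcal I:\,S\cap A=D}w_S\,r_S(\tilde x)\,\sigma_{S\setminus A}=\sum_{S\in\mathcal I':\,S\cap A=D}w'_S\,r'_S(\tilde x)\,\sigma'_{S\setminus A}.$$

For $k=1$, this is the hypothesis $K=K'$. By Lemma A.1(i), each term in (H2) has total mass $w_S$ or $w'_S$. Suppose both statements hold for some $k\le n$, and let $E=\{u_k(\tilde x)\ne u_k(x)\}$.

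**Matching the next node.** On the left of (H2), a term with $k\in S$ is concentrated on $E$, because $u_k(\tilde x)$ is a fresh uniform variable. A term with $k\notin S$ is concentrated on $E^c$, because nodes $1,\dots,k$ are unaffected. After summing over $D$, the left side gives $E$ mass $\tau$.

Write $u_k=\psi(u')$, with $\psi$ analytic on the cube. Since $u_k$ is not a function of $u_A=u'_A$, the function $\psi$ depends on some $u'_j$ with $j\notin A$. Let $J$ be the last such node in a topological order of $\mathcal G'$. Let $C$ be the set of nodes outside $A$ that precede $J$.

Suppose $J\in B\subseteq A^c$. By (H1), under $\sigma'_B$ we have almost surely
$$u_k(\tilde x)=\psi\big(u_A(x),\,u'_C(\tilde x),\,v_J\big).$$
The first two arguments do not depend on $v_J$. Their joint law is uniform, since they agree almost surely with $u'_{A\cup C}(\tilde x)$. Thus the right side is almost surely a nonconstant analytic function of $v_J$, and it equals $u_k(x)$ for only countably many $v_J$. Hence $\sigma'_B(E)=1$.

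The right side of (H2), summed over $D$, therefore gives $E$ mass at least $\tau'$. So $\tau\ge\tau'$. The same argument for $k=1$, with the models exchanged, gives $\tau'\ge\tau$. Consequently the terms with $J\notin S$ give $E$ no mass. Rename $J$ as $k$. Since $r'_S>0$, we have shown:
$$u_k\text{ is }(S\setminus A)\text{-invariant in }\theta'\text{ for all }S\in\mathcal I'\text{ with }k\notin S.\tag{2}$$

**Identifying its residual.** By complete separation, the sets $S\setminus A$ in (2) have union $B=[n]\setminus[k]$. Lemma A.1(iii) and (H1) show that $u_1,\dots,u_k$ are all $B$-invariant in $\theta'$. Under $\sigma'_B$,
$$\big(u_{[k]}(\tilde x),u'_B(\tilde x)\big)=\big(u_{[k]}(x),v\big),$$
which is uniform on the cube. Since $\tilde x\sim P$, it follows that under $P$ the variable $u_k$ is uniform and independent of $(u'_j)_{j\ne k}$.

Hence, for almost every value of the other coordinates, the section $t\mapsto\psi$ in the coordinate $t=u'_k$ preserves Lebesgue measure on $(0,1)$. By continuity, every section does so.

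A continuous measure-preserving map cannot shorten an interval, so each section satisfies $|\partial_t\psi|\ge1$. Being $C^1$, it is monotone, and thus equals $t$ or $1-t$. By connectedness the same alternative holds for all sections. After a possible sign change, $u'_k=u_k$. This proves (H1) for $k+1$.

**Removing the node from the targets.** Restricting (H2) to $E^c$ keeps exactly the terms with $k\notin S$. This is the required identity for the subset $D$ of $[k]$.

Restricting to $E$ keeps exactly the terms with $k\in S$. In both models, $u_k=u'_k$ is $(S\setminus[k])$-invariant. Apply Lemma A.2 to every term, with test function $\varphi(x,\tilde x)r_S(\tilde x)$ or $\varphi(x,\tilde x)r'_S(\tilde x)$. The indicator in that lemma is the same on both sides, so we obtain the identity for $D\cup\{k\}$. The induction is complete.

At $k=n+1$, we have $u=u'$, and each side of (H2) has at most one term. Thus
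$$u=u',\qquad \mathcal I=\mathcal I',\qquad w=w',\qquad P_S=P'_S\quad(S\in\mathcal I).\tag{3}$$

**The labelled case.** In (b), we keep the common node names, and (H2) holds initially for each $S$ separately. If $k\notin S$, the term on the left gives $E$ no mass, so (2) follows at once. This replaces the only step that used analyticity or balance. The other two steps apply term by term and give (3). The rest of the proof covers both (a) and (b).

**Aligning the causal orders.** Regard $z$ and $z'$ as functions of the common residuals $u$. Each is increasing triangular in its own topological order. We show by downward induction on $l$ that $z'_{[l]}$ depends only on $u_{[l]}$. This is trivial for $l=n$.

Suppose it holds for $l$, and let $j<l$. Choose a target $S$ containing $j$ but not $l$. Put $B=S\cap[l]$ and $c=u_{[l]\setminus S}$.

By Lemma A.1(ii), under $P_S$ the conditional law of $u_B$ given $c$ is the preimage of the $B$-marginal of $q_S$ under $u_B\mapsto z_B(u_B,c)$. All nodes of $B$ precede $l$, so this law does not depend on the entry $u_l$ of $c$.

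For almost every $c$, the same lemma shows that $u_B\mapsto z'_B(u_B,c)$ sends this law to the $B$-marginal of $q'_S$. This map is increasing triangular in the order inherited from $\mathcal G'$. By Lemma A.3 and continuity, it does not depend on $u_l$. In particular $z'_j$ does not, which completes the induction.

**Identifying the variables and the graph.** Both $z$ and $z'$ are now increasing triangular in the order $1,\dots,n$. Fix a target $S$. For almost every value of $u_{S^c}$, the induced map $z_S\mapsto z'_S$ is increasing triangular and sends $q_S$ to $q'_S$. By Lemma A.3 and continuity, it is the same map for all values of $u_{S^c}$.

So $z'_j$, as a function of $z$, depends only on $z_S$ for every target $S\ni j$. By complete separation it depends only on $z_j$.

Faithfulness implies that $F_j$ depends on each parent. Hence $\mathrm{pa}(j)$ is the set of $i\ne j$ such that $u_j$, as a function of $z$, depends on $z_i$. The same holds in $\theta'$, and so $\mathcal G=\mathcal G'$.

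**Necessity.** For (c), choose $i\ne j$ such that every target containing $j$ contains $i$. Let $\theta$ have no edges, standard normal variables and replacements, and $g=\mathrm{id}$.

Let $H$ be the shear that replaces $z_j$ by $z_j+z_i$. Let $\theta'$ have the single edge $i\to j$, the mechanism $z'_j=z'_i+\varepsilon_j$, and $g'=H^{-1}$. Its replacement law is the sheared standard normal on targets containing $j$, and the standard normal on the others.

For every target, the latent pair of $\theta'$ is distributed as $(Hz,H\tilde z)$. Thus $K_S=K'_S$. Both models are faithful, and their graphs are not isomorphic. ∎

### B.2 PROOF OF THEOREM 3.2

Fix $S$, number the nodes topologically, and put $\Delta=\tilde z-z$. Let $\mathcal F_j$ be generated by $\tilde z_S$ and the pairs $(z_i,\tilde z_i)$ with $i<j$. For $j\notin S$, given $\mathcal F_j$, the variables
$$\zeta_j=\Gamma_j(z_{\mathrm{pa}(j)}),\qquad\tilde\zeta_j=\Gamma_j(\tilde z_{\mathrm{pa}(j)})$$
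are standard normal and jointly Gaussian, with correlation $\rho_j=\exp(-L^2|\Delta_{\mathrm{pa}(j)}|^2)$. Put $\eta_j=1-\rho_j$ for $j\notin S$, and $\eta_j=1$ for $j\in S$.

By induction along the graph, every $j\in\mathrm{de}(S)$ has $\eta_j>0$ almost surely, and $\Delta_j$ has no atoms given $\mathcal F_j$.

**One-step anti-concentration.** We claim that, for $j\in\mathrm{de}(S)$ and $t>0$,
$$\Pr(|\Delta_j|<t\mid\mathcal F_j)\le\big(8t/\sqrt{\eta_j}\big)^{1/2}.\tag{4}$$
For $j\in S$, the probability is at most $\min(1,2t)$, because $p_j\le1$. This implies (4).

For $j\notin S$, write $\tilde z_j=h(\tilde\zeta_j)$, where $h=F_j^{-1}(\Phi(\cdot)\mid\tilde z_{\mathrm{pa}(j)})$. Since $p_j\le1$, we have $h'\ge\gamma$. For $M\ge0$, the set of $s\in[-M,M]$ with $|h(s)-z_j|<t$ therefore has length at most $2t/\gamma(M)$.

Given $\mathcal F_j$ and $\zeta_j$, the density of $\tilde\zeta_j$ is at most $(2\pi\eta_j)^{-1/2}$. Also $\Pr(|\tilde\zeta_j|>M\mid\mathcal F_j)\le e^{-M^2/2}$. With $\beta=2t/\sqrt{\eta_j}$, the probability in (4) is thus at most
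$$e^{-M^2/2}+\beta e^{M^2/2}.$$
If $\beta\le1$, choose $e^{-M^2/2}=\sqrt\beta$ to obtain (4). If $\beta>1$, (4) is trivial.

Integrating (4), and using $\int_0^\infty\min(1,cy^{-2})\,dy=2\sqrt c$, gives $\mathbb E[|\Delta_j|^{-1/4}\mid\mathcal F_j]\le2\cdot8^{1/4}\eta_j^{-1/8}$. Equivalently,
$$\mathbb E\big[(L^2\Delta_j^2)^{-1/8}\mid\mathcal F_j\big]\le\lambda\,\eta_j^{-1/8}.\tag{5}$$

**Amplification along a clique.** For a set $C$ of nodes, define $O(C)=\exp(L^2|\Delta_C|^2)-1$. If $C\subseteq\mathrm{pa}(j)$, then
$$\eta_j\ge\frac{O(C)}{1+O(C)},\qquad O(C\cup\{j\})\ge(1+O(C))\,L^2\Delta_j^2.\tag{6}$$

Let $a_j=\mathbb E\,O(\{j\})^{-1/8}$. For $j\in S$, (5) gives $a_j\le\lambda$. Any other $j\in\mathrm{de}(S)$ has a parent $i\in\mathrm{de}(S)$. Then (6) gives $\eta_j^{-1/8}\le1+O(\{i\})^{-1/8}$, so $a_j\le\lambda(1+a_i)$. Since $\lambda\le1/2$, induction gives $a_j\le2\lambda$ throughout $\mathrm{de}(S)$.

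For nonempty $C\subseteq\mathrm{pa}(j)\cap\mathrm{de}(S)$, combining (5) and (6) yields
$$\mathbb E\big[O(C\cup\{j\})^{-1/8}\mid\mathcal F_j\big]\le\lambda\,O(C)^{-1/8}.$$
In a clique, every node is a parent of all later ones. Adding its nodes in order shows that $\mathbb E\,O(C)^{-1/8}\le2\lambda^{|C|}$ for every nonempty clique $C\subseteq\mathrm{de}(S)$. As $O$ is monotone,
$$\mathbb E\,O(\mathrm{pa}(j))^{-1/8}\le2\lambda^{\kappa_S(j)}\qquad(j\in\mathrm{de}(S)\setminus S).\tag{7}$$

**Comparison with independent resampling.** Suppose $W\subseteq\mathrm{de}(S)$, and let $U=\mathrm{de}(W)$. Define $R_S$ by the same sequential procedure as $K_S$, except that $\zeta_j$ and $\tilde\zeta_j$ are drawn independently for $j\in U\setminus S$.

By Pinsker's inequality, the total variation distance between the two conditional laws at such a node is at most
$$\min\Big\{1,\tfrac12\sqrt{-\log(1-\rho_j^2)}\Big\}\le\min\Big\{1,\sqrt{\tfrac{\rho_j}{1-\rho_j}}\Big\}\le O(\mathrm{pa}(j))^{-1/8}.$$
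Couple the procedures maximally at each node until they first disagree. Then (7) gives
$$\mathrm{TV}(K_S,R_S)\le2\sum_{j\in U\setminus S}\lambda^{\kappa_S(j)}.$$

The set $A=U^c$ is closed under taking parents. Under $R_S$, given $(z_A,\tilde z_A)$, the vectors $z_U$ and $\tilde z_U$ are independent, with laws $P(\cdot\mid z_A)$ and $P_S(\cdot\mid\tilde z_A)$. The map $T$ fixes the coordinates in $A$ and preserves $P$ and $P_S$. It therefore preserves both conditional laws, so $(T\times T)_*R_S=R_S$. The triangle inequality gives the stated bound.

**Targets that do not affect the block.** Suppose $W\subseteq A:=\mathrm{nd}(S)$, and list the nodes of $A$ first. The map $T$ acts only on $z_A$ and preserves $P$. Hence it preserves the law of $z_A$, and the conditional law of the other coordinates is the same at $z_A$ and at $Tz_A$. Thus $T$ leaves $F_j(z_j\mid z_{\mathrm{pa}(j)})$ unchanged for $j\notin A$. This holds almost everywhere, and then everywhere by continuity.

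Under $K_S$ we have $\tilde z_A=z_A$. The conditional law of the remaining pair depends on $z_A$ only through these functions $F_j$, since the correlations involve only $\Delta$ and $\Delta_A=0$. So $K_S$ is invariant under $T\times T$. ∎

### B.3 PROOF OF THEOREM 3.3

**The network.** Let every $q_S$ be standard normal. For $b:\mathbb R\to[0,1]$, put $\bar b=\int b\gamma$ and
$$p_j(z_j\mid z_{\mathrm{pa}(j)})=\gamma(z_j)\Big[1+(b(z_j)-\bar b)\,A_j\big((b(z_i))_{i\in\mathrm{pa}(j)}\big)\Big].$$
Here $A_j$ is affine in each argument and takes values in $(-\frac12,\frac12)$ on the unit cube. These are probability densities between $\gamma/2$ and $3\gamma/2<1$.

First let $b$ be the indicator of $(6,\infty)$. The variables $y_j=b(z_j)$ form a binary Bayesian network on $\mathcal G$, whose parameters range over an open set as the $A_j$ vary. Lebesgue-almost every parameter of a binary Bayesian network is faithful (Meek, 1995), so we can choose the $A_j$ to make $y$ faithful.

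Given $y$, the $z_j$ are independent, and the law of $z_j$ depends only on $y_j$. Every conditional independence among the $z_j$ therefore implies the corresponding one among the $y_j$. So $z$ is faithful.

Now approximate $b$ almost everywhere by smooth $[0,1]$-valued functions vanishing on $(-\infty,5]$. The joint densities converge in $L^1$. By Lemma A.4, some such smooth $b$ gives a faithful network. Fix it.

**The mixing functions.** We use radius-dependent rotations, as in Hyvärinen and Pajunen (1999). Let $\alpha$ be smooth, equal to $\pi/4$ on $[0,16]$ and to $0$ on $[25,\infty)$. Let $T_{ij}$ rotate $(z_i,z_j)$ by the angle $\alpha(z_i^2+z_j^2)$.

This diffeomorphism preserves the standard normal law. It also preserves every $b(z_l)$, because a coordinate that moves lies in $[-5,5]$ both before and after. The densities of $P$ and $P_S$ are the standard normal density times functions of the $b(z_l)$, so these laws are preserved.

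Under each of them, the density of $(z_i,z_j)$ is at most $\frac94\gamma\otimes\gamma$. The disc $z_i^2+z_j^2\le16$ therefore has probability at least $1-\frac94e^{-8}>0.999$.

**Different blocks.** Choose $S$ with, say, $i\in\mathrm{nd}(S)$ and $j\in\mathrm{de}(S)$; the other case is symmetric. Consider the event that both observations have their $(i,j)$-coordinates in the disc, that $\tilde x_i=x_i$, and that $\tilde x_j\ne x_j$. For $g=\mathrm{id}$, it has probability at least $0.99w_S$.

For $g=T_{ij}$, it requires $|\Delta_i|=|\Delta_j|\ne0$. This has probability zero under every target, since the later of the two differences is either zero or conditionally atomless.

Output $\mathrm{id}$ exactly when the event occurs in the sample. With $\lceil2/w_S\rceil$ pairs, the error probability is at most $e^{-1.98}<1/4$. This proves (a).

**The same block.** Theorem 3.2 with $W=\{i,j\}$ bounds each total variation distance by $4n\lambda$. Now (1) gives (b).

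**The complete graph.** Number the nodes topologically. For nonempty $S$,
$$\mathrm{de}(S)=\{\min S,\dots,n\},\qquad\kappa_S(j)=j-\min S.$$
The claim is trivial if $k\le0$. Otherwise, each nonempty target satisfies $a-k<\min S\le a+1$ for at most $k+1$ values of $a$. Since $m(k+1)\le n-2$, there is $a\in[n-1]$ for which no target does so.

Let $W=\{a,a+1\}$. For every target, either $W\subseteq\mathrm{nd}(S)$ or $\min S\le a-k$. Thus $W$ lies in one block, and Theorem 3.2 bounds each distance by $4\sum_{l\ge k}\lambda^l\le8\lambda^k$. Now (1) gives (c). ∎

**Remark B.1 (Invertible noise).** Realize the same network by $z_j=F_j^{-1}(\varepsilon_j\mid z_{\mathrm{pa}(j)})$, with uniform noise. Let $S$ contain $j$ but not $i$, and let $u_i$ denote the residual for $g=\mathrm{id}$. Under that model, $u_i(\tilde x)=u_i(x)$ always.

Under $g=T_{ij}$, fix the noise and the other replacement values. As $\tilde z_j$ ranges over $[-4,4]$, no other latent coordinate moves, because $b(\tilde z_j)=0$. On the disc, $u_i(\tilde x)$ is then strictly monotone in $\tilde z_j$. The equality therefore has probability at most $0.001$, and one labelled pair distinguishes the models.

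**Remark B.2 (Linear Gaussian networks).** Consider
$$z_j=\sum_{i\in\mathrm{pa}(j)}c_{ji}z_i+\Gamma_j(z_{\mathrm{pa}(j)}),$$
with standard normal replacements. At $c=0$, Theorem 3.2 applies to the linear rotation of $(z_i,z_j)$ by $45^\circ$.

On the subspace $\{\tilde z_{\mathrm{nd}(S)}=z_{\mathrm{nd}(S)}\}$, the law $K_S$ has a density that is a product of univariate and bivariate normal factors. At almost every point it is continuous in $c$. By Scheffé's lemma, $K_S$ is continuous in $c$ in total variation. Almost every $c$ is faithful (Spirtes et al., 2000). For suitable small $c$, the distance bounds behind (b) and (c) thus hold for faithful analytic models, up to an arbitrarily small additive error.

### B.4 PROOF OF COROLLARY 3.4

Suppose a test based on $N$ pairs works for all the stated SCMs. We show that it also works for the $L$-scrambled SCM of Theorem 3.3, for every $L$. This contradicts part (b) of that theorem.

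**Finitely many branches.** Split each noise as $\varepsilon_l=(e_l,a_l)$, where $e_l=\xi_{l,0}$ and $a_l$ holds the other coefficients. For each node, draw and freeze $M$ independent copies $a_l^1,\dots,a_l^M$. Consider the SCM that picks $\nu_l\in[M]$ uniformly and uses the noise $(e_l,a_l^{\nu_l})$.

**Scalar noise.** Choose a bijection $c:[M]\times\mathbb Z\to\mathbb Z$, and encode $(\nu,e)$ as
$$2c(\nu,\lfloor e\rfloor)+e-\lfloor e\rfloor.$$
This real variable is absolutely continuous and is supported on the intervals $[2c,2c+1]$. On each interval, the mechanism is the restriction of a globally smooth function of the parents and the encoded noise. Joining these functions with smooth cutoffs in the gaps gives one smooth mechanism.

**Faithfulness.** The coefficient of $e_l$ in $\Gamma_l$ is positive, so every branch has a conditional density. The conditional density of the frozen SCM is an average of $M$ independent such densities, with mean $p_l$. The law of large numbers and Scheffé's lemma give $L^1$ convergence for each parent value. By dominated convergence and a node-by-node coupling, the joint density converges in $L^1$, in probability. By Lemma A.4, the frozen SCM is faithful with probability tending to one as $M\to\infty$.

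**Comparison of the samples.** With probability at least $1-nN^2/M$, no node uses the same branch in two of the $N$ pairs. Conditionally on this event, and averaged over the frozen copies, the data are distributed exactly as under the scrambled SCM. Each error probability of the test for that SCM is therefore at most $1/4+o(1)$. Letting $M\to\infty$ completes the proof. ∎
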